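# The Classification Capacity of Convex Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A dictionary with one atom per cluster defines a classifier: a sample is assigned to the atom with the largest Lasso coefficient. The analysis of online convex dictionary learning assumes that the clusters are convex and that this rule makes no errors. We ask how restrictive these assumptions are, and answer by determining the Natarajan dimension of the cluster configurations that satisfy them. For $k$ clusters in $\mathbb R^m$, with $r=\min\{m,k\}$ above an absolute constant, it is

$$\Theta\big(mk+kr^2\log(ek/r)\big).$$

For $k\le m$, either assumption alone gives $\Theta(mk^2)$, while the two together give $\Theta(mk+k^3)$. The cubic term is attained by dictionaries arbitrarily close to orthonormal, although orthonormal dictionaries give only $O(mk)$. We also find the VC dimension of linear classifiers on learned sparse codes, up to a constant factor. The lower bounds rest on simulating a deep network inside a single Lasso problem while keeping entire convex clusters correctly labelled.

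## 1 Introduction

Sparse codes are widely used for classification. One may read a class directly from the code (Wright et al., 2009), or train a linear classifier jointly with the dictionary (Mairal, Bach & Ponce, 2012). In convex matrix factorization (Ding, Li & Jordan, 2010) the atoms are convex combinations of samples, so each atom can stand for a cluster.

Agarwal, Peng and Milenkovic (2019a) developed an online method on this principle. Their data come from $k$ disjoint convex clusters, atom $i$ lies in cluster $i$, and each sample is routed to the cluster with the largest Lasso coefficient. Their analysis assumes that the routing is always correct. The same assumption underlies the restricted model of Agarwal et al. (2019b). For orthonormal atoms the rule is a linear classifier, so one might expect the assumption to be a form of linear separability.

Existing bounds do not decide whether it is. The reconstruction error of a dictionary can be learned from a number of samples proportional to $mk$, up to logarithms (Vainsencher, Mannor & Bruckstein, 2011; Gribonval et al., 2015). Mehta and Gray (2013) prove similar bounds for prediction from sparse codes, under margin and incoherence conditions. Linear multiclass rules have dimension of order $mk$, and rules with one hyperplane per pair of classes have dimension of order $mk^2$, up to logarithms (Daniely, Sabato & Shalev-Shwartz, 2012). A similar gap between the parameter count and the known upper bound appears for learned projections of linear programs (Sakaue & Oki, 2024). Tight bounds are known when only the regularization parameters of an elastic net are learned (Balcan, Nguyen & Sharma, 2023).

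We know of no previous determination of the capacity of the largest-coefficient rule, with or without convex clusters. The last two rows below give our answer. Throughout, $r=\min\{m,k\}$ and $\Lambda=\log(ek/r)$.

| What is assumed about the clusters | Natarajan dimension |
|---|---|
| A linear rule labels them correctly | $O(mk)$ |
| They are disjoint and convex | $\Theta(mk^2)$ |
| The largest-coefficient rule labels them correctly | $\Theta(mkr\Lambda)$ |
| Both of the last two, with each atom in its cluster | $\Theta(mk+kr^2\Lambda)$ |

When $m$ and $k$ are comparable, error-free routing therefore reduces the capacity of convex clusters by at most a constant factor. When $m\ge k^2$, it reduces the capacity to the linear level.

Several of our tools are borrowed. The upper bounds count sign patterns (Warren, 1968; Goldberg & Jerrum, 1995). Storing many labels in the digits of one weight is the bit-extraction method of Bartlett, Maiorov and Meir (1998) and Bartlett et al. (2019). That weakly coupled layers of an energy model behave like a feed-forward network was used by Xie and Seung (2003). Amos and Kolter (2017) represent rectifier layers by quadratic programs, and Mairal and Yu (2012) use separated scales to build exponentially long Lasso paths. Our construction must also work with unit atoms, fit wide layers into three coordinates, and label every point of each convex cluster correctly.

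Section 2 formulates the problem and Section 3 describes the construction. Section 4 proves the capacity bounds. Section 5 derives the sample complexity for equiprobable clusters.

## 2 Notation and Problem Formulation

We write $[k]=\{1,\dots,k\}$, $D[i]$ for column $i$ of a matrix, $\alpha[i]$ for coordinate $i$ of a vector, and $\operatorname{cvx}$ for the convex hull. Unmarked norms are Euclidean. The constants $c,C>0$, and those in asymptotic notation, are absolute.

Fix $\lambda>0$. A *code* of $x\in\mathbb R^m$ under $D\in\mathbb R^{m\times k}$ is any minimizer of

$$\tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1,\qquad \alpha\in\mathbb R^k. \tag{1}$$

The point $x$ has *label* $i$ if every code satisfies $\alpha[i]>\alpha[j]$ for all $j\ne i$. We use two standard facts; see Tibshirani (2013) for the first.

**(F1)** A vector $\alpha$ is a code if and only if its residual $\theta=x-D\alpha$ satisfies $|\langle D[i],\theta\rangle|\le\lambda$ for all $i$, with $\langle D[i],\theta\rangle=\lambda\operatorname{sign}\alpha[i]$ whenever $\alpha[i]\neq0$. All codes have the same residual and the same $\ell_1$ norm. Some code uses linearly independent atoms.

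**(F2)** Codes satisfy $\|\alpha\|_1\le\|x\|^2/(2\lambda)$, and if $(x_\nu,D_\nu)\to(x,D)$, every limit point of their codes is a code of $x$ under $D$. Hence a strict continuous inequality that holds for all codes of a compact family of inputs survives small perturbations of the inputs and of $D$.

A configuration $(\mathcal C_1,\dots,\mathcal C_k)$ of subsets of $\mathbb R^m$ is *admissible* if, for some dictionary $D$:

**(A.1)** The clusters $\mathcal C_i$ are disjoint, compact and convex.

**(A.2)** $D[i]\in\mathcal C_i$ for every $i$.

**(A.3)** Every point of $\mathcal C_i$ has label $i$ under $D$.

A family of configurations *shatters* a finite set if each point can be given two distinct candidate labels so that every choice of one candidate per point is realized by some configuration. The largest size of a shattered set is the Natarajan dimension (Natarajan, 1989). We denote it by $\operatorname{cap}(m,k)$ for admissible configurations. We write $\operatorname{cap}_{\rm cvx}$ when only (A.1) is required, and $\operatorname{cap}_{\rm rule}$ when only (A.3) is required.

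Replacing $(x,D,\lambda)$ by $(tx,tD,t^2\lambda)$ leaves all codes unchanged, so these quantities do not depend on $\lambda$. From now on $0<\lambda\le1/2$.

## 3 Cascaded Dictionaries

We build dictionaries from *blocks* placed in separate groups of coordinates. A block $S$, with columns $s_a$, is of one of two types:

- a *flat* block is an identity matrix;
- a *conic* block has three rows and distinct columns $(1,\cos\phi_a,\sin\phi_a)/\sqrt2$.

The *size* of a block is its number of columns. In both types the columns are unit vectors, $0\le\langle s_a,s_b\rangle<1$ for $a\ne b$, and there is a vector $\xi$ with $S^T\xi=\mathbf 1$.

A *unit* is a continuous function $\psi:\mathbb R\to\mathbb R$ that is affine between finitely many knots, zero to the left of the first knot, and constant to the right of the last. An example with two knots is $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$.

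A *network* takes an input $p$ from a compact subset $\mathcal P$ of a Euclidean space. Some coordinates of $p$ form a probability vector $y\in\mathbb R^A$, called the address. The network has a *memory* $M$, taken from a finite set $\mathcal M\subset[0,1]^{n\times A}$. It computes finitely many values

$$(z_1,\dots,z_n)=My,\qquad z_j=\psi_j\Big(h_j(p)+\sum_{i<j}c_{ji}z_i\Big)\quad(j>n), \tag{2}$$

where the $\psi_j$ are units and the $h_j$ are affine. Its output $f_M(p)$ is a fixed linear combination of the $z_j$. Only $M$ varies.

The three algorithms below convert a network into a dictionary that depends on $M$ and an affine input map $x(p)$ that does not. They maintain linear functionals $\hat z_j$ of the code that approximate the $z_j$. Each call uses its own small $\varepsilon>0$, chosen after the earlier calls and common to all $M\in\mathcal M$.

**Algorithm 1: Initialization.** Use one of the following.

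- *Direct memory.* For $i\in[n]$, let $D[i]$ be the unit vector along $(e_i,\varepsilon M^Te_i)\in\mathbb R^n\times\mathbb R^A$. Set $x(p)=(\lambda\mathbf 1,y)$ and $(\hat z_1,\dots,\hat z_n)=\alpha/\varepsilon$.
- *Block memory*, available when every address is a standard basis vector. Let $D$ be a block $S$ of size $A$. Set $x(p)=(\lambda+\varepsilon)Sy$ and $(\hat z_1,\dots,\hat z_n)=M\alpha/\varepsilon$.

**Algorithm 2: Attaching the unit $\psi_j$.**

1. Write $L(\alpha)=\sum_{i<j}c_{ji}\hat z_i(\alpha)$ as $\sum_iL_i\,\alpha[i]$.
2. Take a block $S$ and vectors $u,v,w$ for $\psi_j$ from Lemma 6 below.
3. Replace each atom $D[i]$ by $(\kappa_iD[i],-\varepsilon L_iv)$, with $\kappa_i>0$ chosen to keep unit norm. Append the atoms $(0,s_a)$.
4. Replace $x(p)$ by $\big(x(p),\ \lambda\xi+\varepsilon(u+h_j(p)v)\big)$.
5. Set $\hat z_j=\langle w,\beta\rangle/\varepsilon$, where $\beta$ holds the coefficients of the new atoms.

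After all units are attached, substituting $\hat z_j$ for $z_j$ in the output gives a linear functional $o(\alpha)=\sum_io_i\,\alpha[i]$. We call the atoms built so far *hidden*.

**Algorithm 3: Attaching the labels.** The input is a simple bipartite graph with $K$ vertices on each side and edge set $\mathcal E$, together with points $p(e,l)\in\mathcal P$ for $e\in\mathcal E$ and $l\in[T]$.

1. Take a block $S$ of size $K$. Replace each hidden atom $D[i]$ by $(\kappa_iD[i],-\varepsilon o_i\xi,0)$, again of unit norm.
2. Append the *left atoms* $(0,s_a,0)$ and the *right atoms* $(0,0,s_b)$.
3. For $e=(a,b)$, define the test points $X(e,l)=\big(x(p(e,l)),s_a,s_b\big)$.
4. If needed, add one more block in new coordinates to reach $k$ atoms, and zero coordinates to reach dimension $m$. The test points vanish in these coordinates.

Omitting all $\varepsilon$-perturbations of the atoms gives the *skeleton* $D^0$. It is a direct sum of blocks, padded with zero rows, and it does not depend on $M$. If all blocks are flat, its columns are orthonormal.

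## 4 Capacity Analysis

### 4.1 Main Results

**Theorem 1.** *For $m,k\ge200$,*
$$\operatorname{cap}(m,k)=\Theta(mk+kr^2\Lambda).$$
*The lower bound uses unit atoms. For $k\le m$, it still holds if $D^TD$ must lie in any prescribed neighborhood of the identity.*

**Theorem 2.** *For $m,k\ge200$,*
$$\operatorname{cap}_{\rm rule}(m,k)=\Theta(mkr\Lambda),\qquad \operatorname{cap}_{\rm cvx}(m,k)=\Theta(mk^2).$$
*The classifiers $x\mapsto\operatorname{sign}\langle w,\alpha\rangle$, with $D$ and $w$ free, have VC dimension $\Theta(mkr\Lambda)$. Here a classifier is defined wherever all codes $\alpha$ of $x$ give the same nonzero sign.*

Lemmas 3 and 4 give the upper bounds. Lemmas 5 and 6 describe single blocks, and Proposition 7 shows that the cascade simulates the network. Proposition 8 turns the simulation into admissible configurations. We then choose the networks.

### 4.2 Upper Bounds

We use Warren's bound in the form given by Goldberg and Jerrum (1995): $Q\ge P$ real polynomials of degree at most $g$ in $P$ variables have at most $(8egQ/P)^P$ sign patterns in $\{-,0,+\}^Q$.

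Suppose a classifier has $P$ real parameters, and its value at each point is determined by the signs of $J$ such polynomials in the parameters. It then produces at most

$$(8egJN/P)^P \tag{3}$$

labellings of $N\ge P$ points. Comparing (3) with $2^N$ shows that a shattered set has size $O(P\log(2gJ))$.

**Lemma 3.** $\operatorname{cap}_{\rm rule}(m,k)=O(mkr\Lambda)$. *The same bound holds for the VC dimension in Theorem 2.*

*Proof.* For a support $I\subset[k]$ with $|I|\le r$ and signs $\sigma\in\{\pm1\}^I$, consider the candidate

$$\alpha_I=(D_I^TD_I)^{-1}(D_I^Tx-\lambda\sigma),$$

extended by zeros. There are at most $(2ek/r)^r$ candidates, and by (F1) at least one is a code.

Multiply through by $\det(D_I^TD_I)$. Whether a candidate exists, whether it satisfies (F1), and how its coordinates are ordered are then determined by the signs of at most $5k^2$ polynomials in $D$, each of degree at most $2r+1$. Define a classifier by taking the first candidate that is a code and returning the first index of its largest coordinate. This classifier agrees with the label wherever the label is defined.

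Apply (3) with $P=mk$, $g=2r+1$ and $J=5k^2(2ek/r)^r$. Since $\log k\le r\Lambda$, we have $\log(2gJ)=O(r\Lambda)$. For the second claim, add the $k$ parameters $w$ and one polynomial per candidate. ∎

**Lemma 4.** $\operatorname{cap}(m,k)=O(mk+k^3)$.

*Proof.* For fixed $D$, the minimizers of (1) depend on $x$ only through $D^Tx$. By (A.1) and (A.3), the sets $D^T\mathcal C_i\subset\mathbb R^k$ are therefore compact, convex and pairwise disjoint. Hence for each $i<j$ some function

$$F_{ij}(x)=\langle w_{ij},D^Tx\rangle+b_{ij} \tag{4}$$

is positive on $\mathcal C_i$ and negative on $\mathcal C_j$. These functions have at most $mk+k^3$ parameters in total and are quadratic in them. A point with candidate labels $i,j$ is decided by the sign of $F_{ij}$ alone. Apply (3) with $J=1$ and $g=2$. ∎

### 4.3 Simulating a Network

A *nonnegative fit* of a vector $u$ by a block $S$ is a minimizer of $\|u-S\beta\|$ over $\beta\ge0$.

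**Lemma 5.** *Let $S$ be a block.*

1. *If $t>\lambda$ and $u$ is close enough to $ts_a$, the only code of $u$ is $(\langle u,s_a\rangle-\lambda)e_a$. This also holds with a skeleton in place of $S$.*
2. *If $u\in\operatorname{cvx}\{0,s_1,s_2,\dots\}$ is not a column of $S$, its codes have $\ell_1$ norm less than $1-\lambda$.*
3. *If $\varepsilon\|u\|<2\lambda$, every code of $\lambda\xi+\varepsilon u$ is $\varepsilon$ times a nonnegative fit of $u$.*

*Proof.* (1) The proposed residual has inner product $\lambda$ with $s_a$. It is close to $\lambda s_a$, so its inner products with the other columns lie in $(-\lambda,\lambda)$. Now (F1) gives optimality and uniqueness.

(2) Here $\|u\|<1$. By (F1),

$$\lambda\|\alpha\|_1=\langle\theta,u\rangle-\|\theta\|^2\le\min\{\lambda,\|\theta\|\|u\|\}-\|\theta\|^2.$$

If $\|\theta\|>\lambda$, the right side is less than $\lambda-\lambda^2$. If $0<\|\theta\|\le\lambda$, it is less than $\|\theta\|-\|\theta\|^2$, which is at most $\lambda-\lambda^2$ because $\lambda\le1/2$. If $\theta=0$, it is zero.

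(3) Let $\beta$ be a nonnegative fit and put $\varrho=u-S\beta$. Then $\|\varrho\|\le\|u\|$ and $S^T\varrho\le0$, with equality on the support of $\beta$. So $\theta=\lambda\xi+\varepsilon\varrho$ has inner products in $(-\lambda,\lambda]$ with all columns, and $\varepsilon\beta$ is a code by (F1). Every other code has the same residual, so it is nonnegative and gives the same fit. ∎

The next lemma shows that a unit with any number of knots needs only three coordinates. This is the source of the factor $\Lambda$.

**Lemma 6.** *Let $\psi$ be a unit with $\ell$ knots, and let $R,\delta>0$. There are a block $S$ of size at most $\ell+2$, of either prescribed type, and vectors $u,v,w$ with the following property. For $|t|\le R$, every nonnegative fit $\beta$ of $u+tv$ satisfies $|\langle w,\beta\rangle-\psi(t)|<\delta$.*

*Proof.* Let $\tau_a$ be the knots. For a flat block, take $u+tv=(t-\tau_a)_a$. The fit has coordinates $\max\{0,t-\tau_a\}$, and $\psi(t)$ is a linear combination of them.

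For a conic block, add two outer knots so that the knots enclose $[-R,R]$. Take $\phi_a=\eta\tau_a$ for small $\eta>0$, and $u+tv=(1,1,\eta t)/\sqrt2$. A nonnegative fit minimizes

$$\Phi(\beta)=\Big(\sum_a\beta_a-1\Big)^2+\Big(\sum_a\beta_a\cos\eta\tau_a-1\Big)^2+\Big(\sum_a\beta_a\sin\eta\tau_a-\eta t\Big)^2.$$

Let $H(t)$ be the probability vector supported on two adjacent knots and having mean $t$. Put $V(\beta)=\sum_a\beta_a\tau_a^2$. In the rest of this proof, implicit constants may depend on the knots.

At $\beta=(1+\eta^2V(H(t))/4)\,H(t)$, Taylor expansion gives

$$\Phi=\eta^4V(H(t))^2/8+O(\eta^6).$$

A minimizer $\beta$ therefore satisfies $\sum_a\beta_a=1+O(\eta^2)$ and $\sum_a\beta_a\tau_a=t+O(\eta)$. The first two terms of $\Phi$ also give

$$\Phi(\beta)\ge\tfrac12\Big(\sum_a\beta_a(1-\cos\eta\tau_a)\Big)^2=\eta^4V(\beta)^2/8+O(\eta^6).$$

Thus, as $\eta\to0$ and $t\to t_0$, every limit of minimizers is a probability vector with mean $t_0$ and second moment at most $V(H(t_0))$.

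Take two adjacent knots enclosing $t_0$, and the affine function that agrees with $\tau^2$ at both. At every other knot, $\tau^2$ is strictly larger than this function. The limit is therefore supported on those two knots and equals $H(t_0)$. By compactness, $\beta-H(t)\to0$ uniformly for $|t|\le R$. Take $w_a=\psi(\tau_a)$, so that $\langle w,H(t)\rangle=\psi(t)$. ∎

**Proposition 7.** *For any network and either block type, one can choose the blocks, and then the parameters $\varepsilon$, so that Algorithms 1 and 2 give the following for every $M\in\mathcal M$.*

1. *For $p\in\mathcal P$, every code $\alpha$ of $x(p)$ satisfies $|o(\alpha)-f_M(p)|<1/4$.*
2. *Every code of every point of $\operatorname{cvx}(\{0\}\cup x(\mathcal P))$ satisfies $\|\alpha\|_\infty<1/4$.*

*With the blocks fixed, the dictionaries can be made arbitrarily close to their skeleton.*

*Proof.* We maintain the following inequalities for all $M$, all $p$ and all codes of $x(p)$:

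$$|\hat z_i-(My)[i]|<\delta\quad(i\le n),\qquad \Big|\hat z_j-\psi_j\Big(h_j(p)+\sum_{i<j}c_{ji}\hat z_i\Big)\Big|<\delta\quad(j>n). \tag{5}$$

Units are Lipschitz, so (5) implies claim 1 for a small enough $\delta\le1$. Units are also bounded, so the inequalities for $i<j$ bound the argument of $\psi_j$ by a number $R$ depending only on the network. Fix the blocks from Lemma 6 for these $R$ and $\delta$.

*Initialization.* For block memory, Lemma 5(1) gives $\alpha=\varepsilon y$, so the first inequalities hold with zero error. For direct memory,

$$D^Tx=\lambda\mathbf 1+\varepsilon My+O(\varepsilon^2),\qquad D^TD=I+O(\varepsilon^2),$$

with constants depending on the network. By (F1), $\alpha$ is the soft thresholding at level $\lambda$ of $D^Tx-(D^TD-I)\alpha$. Since $\alpha$ is bounded and $My\ge0$, we obtain $\alpha/\varepsilon\to My$ uniformly.

*Attaching a unit.* As the new $\varepsilon$ tends to zero, the dictionary tends to the direct sum of the previous dictionary and $S$, and the input tends to $(x(p),\lambda\xi)$. Codes under a direct sum are pairs of codes. By (F2), all earlier inequalities in (5) therefore survive for small $\varepsilon$.

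Let $(\alpha,\beta)$ be a code in the enlarged problem. Holding $\alpha$ fixed shows that $\beta$ is a code, under $S$, of

$$\lambda\xi+\varepsilon(u+tv),\qquad t=h_j(p)+L(\alpha)\in[-R,R].$$

Lemmas 5(3) and 6 give the new inequality in (5). Since $\mathcal M$ is finite, one $\varepsilon$ serves all memories.

*Claim 2.* Each perturbation can be made as small as desired. The dictionary is then close to its skeleton, and $x(p)$ is uniformly close to the point $x^0(p)$ obtained by omitting the $\varepsilon$ terms. All inner products of $x^0(p)$ with skeleton atoms lie in $[0,\lambda]$. Under the skeleton, the only code on $\operatorname{cvx}(\{0\}\cup x^0(\mathcal P))$ is therefore zero. Apply (F2). ∎

### 4.4 Convex Clusters

A network that extracts digits behaves erratically on mixtures of addresses, and a convex cluster must contain such mixtures. Algorithm 3 deals with this by letting the network decide only near a tie between two label atoms. Inside a cluster, such ties occur only among points belonging to a single edge.

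**Proposition 8.** *Suppose that for every $\omega:\mathcal E\times[T]\to\{0,1\}$ there is $M\in\mathcal M$ with the following property. For each edge $e$ and each $\iota\in\{0,1\}$,*

$$\operatorname{cvx}\{p(e,l):\omega(e,l)=\iota\}\subset\mathcal P,\quad\text{and } f_M=\iota-\tfrac12\text{ on this set.} \tag{6}$$

*Then the $|\mathcal E|T$ test points are shattered by admissible configurations with $D^0[i]\in\mathcal C_i$ for all $i$. The dictionaries can be taken arbitrarily close to $D^0$.*

*If $f_M=\omega-\frac12$ is known only at the points $p(e,l)$, the test points are still shattered by configurations satisfying (A.3).*

*Proof.* The candidates for $X(e,l)$, where $e=(a,b)$, are left atom $a$ and right atom $b$. Fix $\omega$ and define the clusters as follows.

- The cluster of left atom $a$ is the convex hull of that atom and the points $X((a,b),l)$ with $\omega=1$.
- The cluster of right atom $b$ is the convex hull of that atom and the points $X((a,b),l)$ with $\omega=0$.
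- The cluster of any other atom $i$ is the segment from $D^0[i]$ to $D[i]$.

It suffices to prove (A.3), since this also gives disjointness. The segments are labelled correctly when $D$ is close to $D^0$, by Lemma 5(1) and (F2).

The left and right clusters do not depend on the $\varepsilon$ of Algorithm 3. Suppose one of them violates (A.3) along a sequence $\varepsilon_\nu\to0$. Then it contains points $(x_\nu,u_\nu,u'_\nu)$ having codes in which some rival atom has a coefficient at least as large as that of the cluster's own atom. Pass to a subsequence along which the rival is fixed and the points and codes converge.

Let $\alpha_\nu$ be the hidden part of the code. The left and right parts are codes, under $S$, of

$$u_\nu+\varepsilon_\nu\,o(\alpha_\nu)\,\xi\qquad\text{and}\qquad u'_\nu \tag{7}$$

respectively. In the limit the blocks decouple. The cluster's own coefficient tends to $1-\lambda\ge1/2$, and the other coefficients in its block tend to zero. Hidden coefficients have limits below $1/4$ by Proposition 7(2), and padding coefficients vanish. The rival must therefore belong to the opposite label block.

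By Lemma 5(1) and (2), the limit point's component in that block equals the rival's column of $S$. Unit vectors are extreme points of the unit ball. Hence the limit point is a convex combination of test points of a single edge $e=(a,b)$, the edge joining the cluster's atom to the rival. By (6), the affinity of $x(p)$, and Proposition 7(1), for large $\nu$ we have $o(\alpha_\nu)>0$ for a left cluster and $o(\alpha_\nu)<0$ for a right cluster.

Applying Lemma 5(1) to (7), the coefficient of left atom $a$ minus that of right atom $b$ equals

$$\langle u_\nu,s_a\rangle-\langle u'_\nu,s_b\rangle+\varepsilon_\nu\,o(\alpha_\nu). \tag{8}$$

In a left cluster, $u_\nu=s_a$ and $\|u'_\nu\|\le1$, so (8) is positive. In a right cluster, $u'_\nu=s_b$ and $\|u_\nu\|\le1$, so (8) is negative. Both contradict the choice of the rival. Thus (A.3) holds for all small $\varepsilon$, and one value serves the finitely many $\omega$.

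For the last assertion, apply the same argument to the test points alone. There (8) equals $\varepsilon\,o(\alpha)$. ∎

### 4.5 Proofs of Theorems 1 and 2

The upper bound of Theorem 1 is Lemma 4 when $k\le m$ and Lemma 3 when $k>m$.

For the lower bounds, put

$$n=2\lfloor r/200\rfloor,\qquad K=\lfloor k/4\rfloor,$$

so that $r/200\le n\le r/100$ and $K\ge k/5$. Let $B$ be the largest integer with $5\cdot4^Bn\le K$, and put $q=2^B$. Then $B\ge1$ and $4^B>k/r$, so $B\ge\Lambda/3$. Also $nB\le K$. We use flat blocks when $k\le m$ and conic blocks when $k>m$.

**(a) The term $kr^2\Lambda$.** Number the pairs $(i,g)\in[n]\times\{0,\dots,B-1\}$ by $j\in[nB]$. Join each left vertex $a\in[K]$ to the right vertices $a+j \pmod K$. This gives a regular graph whose edges are indexed by triples $(a,i,g)$. Take $T=n$.

An input consists of the address $y=e_a$, the indicator vector of $i$, the number $g$, and a probability vector $\pi\in\mathbb R^n$. The point $p((a,i,g),l)$ has $\pi=e_l$. Given $\omega$, define the digits and the memory by

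$$\sigma_l(a,i)=\sum_{g=0}^{B-1}2^g\,\omega((a,i,g),l),\qquad M[i,a]=\sum_{l=1}^n2\sigma_l(a,i)\,(2q)^{-l}\in[0,1).$$

We need two units besides $\operatorname{clip}$. The sawtooth $\psi$ has knots $j/(2q)$ for $0\le j<2q$, with values $j\bmod2$. The table $\chi$ has knots $0,\dots,qB-1$, and $\chi(\sigma+qg)$ is bit $g$ of $\sigma$ for $0\le\sigma<q$. The network computes

$$t_0=\sum_{i'=1}^n\operatorname{clip}\big(z_{i'}-1+\mathbf 1\{i'=i\}\big),\qquad t_l=\psi(t_{l-1})\quad(l\in[n]),$$

$$f_M=\sum_{l=1}^n\operatorname{clip}\Big(\chi\big(qt_{l-1}-t_l/2+qg\big)+\pi[l]-1\Big)-\operatorname{clip}(1/2).$$

Here $t_0=M[i,a]$. Since $\psi((2\sigma+t)/(2q))=t$ for $t\in[0,1]$ and $0\le\sigma<q$, induction gives

$$t_l=\sum_{l'>l}2\sigma_{l'}(2q)^{l-l'},\qquad qt_{l-1}-t_l/2=\sigma_l.$$

Consequently

$$f_M=\sum_{l}\pi[l]\,\omega((a,i,g),l)-\tfrac12,$$

which is (6).

There are $4n+1$ units. By Lemma 6 they use at most

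$$4(2n+1)+n(2q+2)+n(qB+2)\le5q^2n\le K$$

atoms. Block memory uses $K$ atoms and the labels use $2K$, so the total before padding is at most $k$. With flat blocks the dimension is $k\le m$. With conic blocks it is at most $3(4n+5)\le m$. Proposition 8 now gives

$$\operatorname{cap}(m,k)\ge Kn^2B\ge c\,kr^2\Lambda.$$

**(b) The term $mk$.** If $m<2k$, then $m<2r$ and (a) already dominates $mk$. Suppose $m\ge2k$, and let $A\ge m/3$ be the largest even integer not exceeding $m-k$.

Use direct memory, a perfect matching on $n+n$ vertices, and $T=A$. For edge $i$, an input consists of the indicator vector of $i$ and any probability vector $y\in\mathbb R^A$. The point $p(i,l)$ has $y=e_l$. Put $M[i,l]=\omega(i,l)$ and

$$f_M=t_0-\operatorname{clip}(1/2)=\sum_l y[l]\,\omega(i,l)-\tfrac12.$$

This satisfies (6). It uses fewer atoms than (a) before padding, and $k+A\le m$ coordinates. Hence $\operatorname{cap}(m,k)\ge nA\ge mk/600$.

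When $k\le m$, the skeletons in (a) and (b) have orthonormal columns. This proves Theorem 1. ∎

**(c) The rule alone.** The upper bounds are Lemma 3. For $m<2k$, construction (a) gives the lower bound.

For $m\ge2k$, run the network of (a) with direct memory and addresses $a\in[A]$, with $A$ as in (b). Assign all $An^2B$ test points to a single edge. The last assertion of Proposition 8 gives $\operatorname{cap}_{\rm rule}\ge An^2B\ge c\,mk^2$.

In both cases, Proposition 7 shows that the classifiers $\operatorname{sign}o(\alpha)$ shatter the inputs $x(p(e,l))$. After padding, this gives the VC lower bound.

**(d) Convexity alone.** Points with the same pair of candidate labels must be shattered by halfspaces, so there are at most $m+1$ of them. Thus $\operatorname{cap}_{\rm cvx}\le(m+1)\binom k2$.

Conversely, take a conic block of size $\lfloor k/2\rfloor$ and all points $(e_l,s_a,s_b)$ with $l\in[m-6]$. Form left and right clusters as in Proposition 8, adding a distant singleton if $k$ is odd. Two left clusters differ in the second component, and two right clusters differ in the third. A point common to left cluster $a$ and right cluster $b$ would have its first component in two disjoint faces of the simplex, which is impossible. So $(m-6)\lfloor k/2\rfloor^2$ points are shattered. This proves Theorem 2. ∎

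## 5 Sample Complexity and Discussion

Agarwal et al. (2019a) also take the clusters to be equiprobable. The lower bound survives this restriction.

Let $t(\gamma)$ be the least number of independent labelled samples from which some learner achieves expected misclassification probability at most $\gamma$. The guarantee must hold for every admissible configuration and every distribution giving each cluster mass $1/k$.

**Corollary 9.** *For $m,k\ge200$ and $0<\gamma\le1/400$,*

$$c\,\frac{mk+kr^2\Lambda}{\gamma}\le t(\gamma)\le C\,\frac{mk+kr^2\Lambda}{\gamma}\,\log\frac k\gamma.$$

*Proof.* For $k>m$, use the classifiers of Lemma 3. For $k\le m$, use the classifiers that return the winner of all its pairwise tests (4), or label 1 if there is no winner; these have $J\le k^2$. In each case some member of the class makes no errors.

The probability that a classifier consistent with $t\ge16/\gamma$ samples has error above $\gamma/2$ is at most $2\Pi(2t)\,2^{-\gamma t/4}$, where $\Pi(N)$ bounds the number of labellings of $N$ points (Blumer et al., 1989, applied to the error sets). By (3), this probability is at most $\gamma/2$ once $t\ge C(P/\gamma)\log(gJ/\gamma)$. This gives the upper bound.

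For the lower bound, take the larger of constructions (a) and (b), with $N$ test points. Its graph is regular, has at least $k/200$ vertices on each side, and carries an even number of points per edge. Pair the points on each edge. Give the two points of a pair opposite values of $\omega$, chosen by an independent fair coin.

Give each test point mass $4\gamma/N$. Every left or right cluster then receives the same mass, at most $400\gamma/k\le1/k$. Complete each cluster $i$ to mass $1/k$ at the point $D^0[i]$. The distribution of the unlabelled sample does not depend on the coins.

A given pair is absent from $t$ samples with probability at least $1-8\gamma t/N$. In that event, the learner errs on each of its two points with probability at least $1/2$. The expected error is therefore at least $2\gamma(1-8\gamma t/N)$, which exceeds $\gamma$ unless $t\ge N/(16\gamma)$. ∎

These are worst-case results. By (F2), the clusters can be thickened to full-dimensional convex bodies. However, the coefficient margins in our construction are very small and the hard distributions are far from uniform on the clusters, so there is no conflict with margin-based guarantees. We do not claim that the dictionaries minimize the approximation error, or that the learner in Corollary 9 is efficient. It remains open whether, for $m\ge k^2$, the rate $mk/\gamma$ can be attained up to logarithms in polynomial time.
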